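# The complete order of the sharp Fisher information inequalities for weighted Rényi entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a real dimension parameter $n\ge1$. For a weight function on a Riemannian manifold, let $S(\alpha,p)$ be the best constant in the inequality between the weighted Rényi entropy of order $p$ and the $(\alpha,p)$-th weighted Fisher information, divided by its value for the generalized Gaussian density. We work in the range $1<\alpha<\infty$, $p>1/\alpha$, $p\ge1-1/n$, which contains the Sobolev, logarithmic Sobolev and Del Pino–Dolbeault inequalities. We prove that $S(\alpha,p)\le S(\tilde\alpha,\tilde p)$ for every manifold and every weight if and only if $G_{\tilde\alpha,\tilde p}^{\tilde p}$ is a scale mixture of $G_{\alpha,p}^p$, where $G$ denotes the generalized Gaussian. We also describe this order explicitly. No curvature, concavity or homogeneity is assumed.

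## 1. The weighted Rényi entropy and its Fisher information inequality

Stam [15] proved that the Gaussian density minimizes the product of entropy power and Fisher information. Lutwak, Yang and Zhang [14] found a two-parameter family of such inequalities for the Rényi entropy, with generalized Gaussians as extremals. In $\mathbb R^n$ these are the sharp Gagliardo–Nirenberg, logarithmic Sobolev and Sobolev inequalities; cf. [4, 8, 9, 10].

Yasaei Sekeh [17] studied this family with a general weight function. The resulting inequality involves auxiliary weights and a correction term that depends on the density. An explicit best constant cannot be expected for an arbitrary weight. One can still ask whether the generalized Gaussians govern the relations between the best constants. *If a weight satisfies one of these inequalities with the generalized Gaussian constant, which of the others must it satisfy with their generalized Gaussian constants?* Theorem 3.1 answers this question throughout the range (1.1) below.

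Several comparisons of this kind are known. Bakry, Coulhon, Ledoux and Saloff-Coste [2] pass between Sobolev-type inequalities in great generality, but lose the constants. Sharp constants follow from a sharp isoperimetric inequality by symmetrization [1, 16], and are determined by volume growth under nonnegative curvature [3, 12]. Two results are closer to ours. Kohler-Jobin's rearrangement [11, 5] transfers sharp bounds from torsional rigidity, formally the case $p=\infty$, to principal frequencies. Case [6, Section 7] compares weighted Yamabe constants, which are curved analogues of the case $\alpha=2$, $p<1$, when $p/(1-p)$ changes by one.

As in [6], we use a minimizer for one parameter as a test function for another. Obtaining a differential inequality from a family of test functions is an idea found in Ledoux [13]. The moment bounds in Case 2 below are in the spirit of Chiti [7].

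Let us give the definitions. Let $M$ be a Riemannian manifold, possibly with boundary; an interval is allowed. A weight function (WF) is a locally integrable $\varphi\ge0$ on $M$ that is not almost everywhere zero. Fix a real $n\ge1$, not necessarily equal to $\dim M$. A pair $(\alpha,p)$ is **admissible** if
$$1<\alpha<\infty,\qquad p>1/\alpha,\qquad p\ge1-1/n. \tag{1.1}$$
Throughout, $\beta$ is the Hölder conjugate of $\alpha$ and $q=1/(p-1/\alpha)$. The condition $p>1/\alpha$ is the one that allows compactly supported densities to have finite Fisher information.

**Definition 1.1.** A *test density* is $f=v^q$, where $v\ge0$ is Lipschitz with compact support and $\int\varphi f=1$. Its weighted Rényi entropy power and weighted Fisher information are
$$N_p(f)=\Big(\int\varphi f^p\Big)^{1/(1-p)},\qquad J_{\alpha,p}(f)=\int\varphi\,|f^{p-2}\nabla f|^\beta f=q^\beta\int\varphi|\nabla v|^\beta ,$$
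with $N_1(f)=\exp(-\int\varphi f\log f)$. Set
$$Q^\varphi_{\alpha,p}(f)=J_{\alpha,p}(f)^{1/\beta}\,N_p(f)^{p-1+1/n}.$$

The functionals $N_p$ and $J_{\alpha,p}$ are those of [17], except that we normalize $\int\varphi f$ instead of $\int f$. A lower bound for $Q$ is a Gagliardo–Nirenberg inequality between the weighted norms $\|\nabla v\|_\beta$, $\|v\|_q$ and $\|v\|_{1+q/\alpha}$. For $p=1$ it is the $L^\beta$ logarithmic Sobolev inequality. For $p=1-1/n$ it is the $L^\beta$ Sobolev inequality.

## 2. Generalized $p$-Gaussian densities

The **model** is the half-line $[0,\infty)$ with WF $\varphi_0(r)=n\omega_nr^{n-1}$, where $\omega_n=\pi^{n/2}/\Gamma(1+n/2)$. On it the generalized Gaussian is
$$G_{\alpha,p}(r)\propto\big(1+(1-p)r^\alpha\big)_+^{1/(p-1)},\qquad G_{\alpha,1}(r)\propto e^{-r^\alpha},$$
normalized by $\int\varphi_0G_{\alpha,p}=1$. The functional $Q^{\varphi_0}$ is invariant under dilations.

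**Definition 2.1.** The *normalized Fisher information constant* of $(M,\varphi)$ is
$$S_\varphi(\alpha,p)=\inf_fR_{\alpha,p}(f),\qquad R_{\alpha,p}(f)=\frac{Q^\varphi_{\alpha,p}(f)}{Q^{\varphi_0}_{\alpha,p}(G_{\alpha,p})},$$
where $f$ runs over test densities. We say that the *sharp* $(\alpha,p)$ inequality holds if $S_\varphi(\alpha,p)\ge1$.

For $p\ne1$ put $a=n/\alpha$ and $b=p/|1-p|$. A **pressure** of $f$ is any positive multiple $P$ of $f^{p-1}$, and we also write $Q(P)$ and $R(P)$. With integrals over $\{f>0\}$, set
$$Z=\int\varphi P^{\frac1{p-1}},\qquad Y=\int\varphi P^{\frac p{p-1}},\qquad E=\int\varphi P^{\frac1{p-1}}|\nabla P|^\beta .$$
Introduce two probability measures and their relative entropy:
$$d\pi=\varphi f\,dx,\qquad d\nu=\frac ZE|\nabla P|^\beta d\pi,\qquad D=\mathbb E_\nu\log\frac{d\nu}{d\pi}.$$
The Gibbs inequality states that
$$D\ge\mathbb E_\nu\log\Phi-\log\mathbb E_\pi\Phi\qquad(\Phi\ge0). \tag{2.1}$$

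We list the formulas needed in the two regimes. The stationarity identities come from differentiating $\log Q$ along $P(1+tF(P))$ at $t=0$.

- **Let $p>1$.** Put $\gamma=b+a$, $m=n+b-1$ and $\kappa=1+(b-1)/\beta$. Then $v\propto P^\kappa$ and
$$(|p-1|Q)^n=E^{n/\beta}Z^\gamma Y^{-m},\qquad m=n/\beta+\gamma-1. \tag{2.2}$$
A stationary $P$, scaled so that $\mathbb E_\pi P=b/\gamma$, satisfies
$$\mathbb E_\nu[\kappa F+PF']=\frac\gamma n\,\mathbb E_\pi[(mP-b+1)F]. \tag{2.3}$$
The model pressure is $P_0=(1-r^\alpha)_+$.

- **Let $p<1$.** Put $\gamma=b-a$, $m=b+1-n$, $\kappa=(b+1)/\beta-1$ and $\mu=m/\alpha$. Admissibility means $\kappa>0$ and $m\ge0$. We have $\gamma=\kappa+\mu$, $v\propto P^{-\kappa}$ and
$$(|p-1|Q)^n=E^{n/\beta}Z^{-\gamma}Y^m. \tag{2.4}$$
A stationary $P$, scaled so that $\mathbb E_\pi P=b/\gamma$, satisfies
$$\mathbb E_\nu[\kappa F-PF']=\frac\gamma n\,\mathbb E_\pi[(b+1-mP)F]. \tag{2.5}$$
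The model pressure is $P_0=1+r^\alpha$.

- **In the model**, $r^\alpha$ has the Beta$(a,b)$ law under $\pi$ if $p>1$, and the beta prime law with parameters $(a,\gamma+1)$ if $p<1$. In both cases $\mathbb E_\pi P_0=b/\gamma$ and $d\nu=(\gamma/a)r^\alpha d\pi$. Thus (2.1) is an equality for $\Phi=|P_0-1|$.

One integration by parts verifies (2.3) and (2.5) in the model, including for the function $F$ defined by $\partial_\alpha P_0=P_0F(P_0)$. Consequently, the first derivatives of $Q^{\varphi_0}_{\alpha,p}(G_{\alpha,p})$ in the parameters may be computed with $P_0$ held fixed.

Below, $\Delta$ placed before a quantity denotes its value at $P$ minus its value in the model.

## 3. Main inequalities

**Theorem 3.1** (The order of the Fisher information inequalities). *Let $n\ge1$, and let $(\alpha,p)$ and $(\tilde\alpha,\tilde p)$ be admissible. The following are equivalent.*

**(i)** *$S_\varphi(\alpha,p)\le S_\varphi(\tilde\alpha,\tilde p)$ for every $M$ and every WF $\varphi$.*

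**(ii)** *One has $\tilde\alpha\le\alpha$, and one of the following holds:*
$$p\ge1\ \text{ and }\ \tilde p\le p;\qquad\qquad p,\tilde p<1\ \text{ and }\ \frac{\tilde\alpha\tilde p}{1-\tilde p}\le\frac{\alpha p}{1-p}.$$

**(iii)** *There is a positive measure $\xi$ on $(0,\infty)$ such that*
$$G_{\tilde\alpha,\tilde p}(r)^{\tilde p}=\int G_{\alpha,p}(\lambda r)^p\,d\xi(\lambda),\qquad r>0.$$

*If these conditions fail, a continuous WF on the half-line violates the inequality in (i).*

Multiplying $\varphi$ by $c>0$ multiplies every $S_\varphi$ by $c^{1/n}$. So (i) says exactly that the sharp $(\alpha,p)$ inequality implies the sharp $(\tilde\alpha,\tilde p)$ inequality for all weights. The order depends on $n$ only through admissibility.

**Corollary 3.1.** *Consider implications valid for all weights, among admissible pairs.*

1. *The sharp $L^\beta$ logarithmic Sobolev inequality implies exactly the sharp inequalities with $\tilde\beta\ge\beta$ and $\tilde p\le1$.*
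2. *For $1<\beta<n$, the sharp $L^\beta$ Sobolev inequality implies exactly those with $\tilde\beta\ge\beta$, $\tilde p<1$ and $\tilde p/(1-\tilde p)\le(n-1)\alpha/\tilde\alpha$.*
3. *No two distinct sharp inequalities are equivalent.*

**Example 3.1.** Let $n=3$ and $q>3$. The sharp $L^2$ Sobolev inequality implies, for all weights, the sharp inequality $\|v\|_q\le C\|\nabla v\|_3^\vartheta\|v\|_{1+2q/3}^{1-\vartheta}$ if and only if $q\ge33/2$. Here $\vartheta$ is fixed by scaling.

We prove (ii) ⇒ (i) in this section. The remaining implications and the next lemma are proved in the Appendix.

**Lemma 3.1.** *Let $n>1$, $\tilde\alpha\le\alpha$, $S_\varphi(\alpha,p)>0$ and $\varepsilon>0$. There is a compactly supported Lipschitz function $\theta\ge0$ with the following properties. For admissible pairs whose first entry is at least $\tilde\alpha$, let $\sigma$ be the infimum of $R$ over normalized densities $f=\Psi(\theta)^q$, where $\Psi\ge0$, $\Psi\in W^{1,\beta}$ and $\Psi(0)=0$. Then $\sigma$ is positive, attained and continuous in the pair. Moreover $\sigma\ge S_\varphi$ and $\sigma(\tilde\alpha,\tilde p)\le S_\varphi(\tilde\alpha,\tilde p)+\varepsilon$.*

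**Proof of (ii) ⇒ (i).** We may assume $S_\varphi(\alpha,p)>0$. Let $n>1$; the value $n=1$ is treated at the end. It suffices to show that $\sigma$ is nonincreasing along four kinds of paths:

1. $p>1$ increases and $\alpha$ is fixed;
2. $\alpha$ increases and $p>1$ is fixed;
3. $p<1$ increases and $\alpha$ is fixed;
4. $\alpha$ increases, $p<1$, and $\alpha b$ is fixed.

Indeed, paths 1–3 and continuity at $p=1$ cover the first alternative in (ii). For the second, raise $\tilde b$ to $\alpha b/\tilde\alpha$ along path 3, and then follow path 4. The latter stays admissible, because $\alpha\kappa=\alpha b-b-1$ increases along it and $b$ decreases to its final value.

### Case 1: $p>1$ and $\alpha$ is fixed

Write $\sigma=\sigma(b)$. It is enough to prove $\sigma(b+\epsilon)\ge\sigma(b)$ for $0<\epsilon<1$.

Let $P$ be a competitor for $b+\epsilon$, and let $\bar E,\bar Y,\bar Z$ be its three integrals divided by those of $P_0$. For $0<c<\max P$, the function $(P-c)_+$ is a competitor for $b$. Let $\mathsf E(c),y(c),z(c)$ be its integrals, again divided by those of $P_0$. Then $y'=-\gamma z$, and the beta integral gives
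$$\bar E=\frac{\int c^{\epsilon-1}\mathsf E\,dc}{B(\epsilon,\gamma+1)},\qquad \bar Y=\frac{\int c^{\epsilon-1}y\,dc}{B(\epsilon,\gamma+1)},\qquad \bar Z=\frac{\int c^{\epsilon-1}z\,dc}{B(\epsilon,\gamma)} .$$

Scale $P$ so that $y(0)=1$, and put $\Lambda=y^{1/\gamma}$. By (2.2),
$$\mathsf E(c)\ge\sigma(b)^\beta\,y(c)\,|\Lambda'(c)|^{-\beta\gamma/n}.$$
Regard $c$ as a function of $\Lambda\in(0,1)$, and set
$$W=\frac{\int_0^1c^{\epsilon-1}\Lambda^\gamma d\Lambda}{B(\epsilon,\gamma+1)},\qquad V=\frac{\int_0^1c^{\epsilon-1}(1-\Lambda)\Lambda^{\gamma-1}d\Lambda}{B(\epsilon+1,\gamma)} .$$
We use three inequalities.

- Jensen's inequality gives $\bar E\ge\sigma(b)^\beta\,\bar Y(\bar Y/W)^{\beta\gamma/n}$.
- Since $\bar Z=(\gamma W+\epsilon V)/(\gamma+\epsilon)$, we have $\bar Z^{\gamma+\epsilon}\ge W^\gamma V^\epsilon$.
- Since $\bar Y=\int_0^1c^\epsilon\Lambda^{\gamma-1}d\Lambda/B(\epsilon+1,\gamma)$, Hölder's inequality gives $V^\epsilon\bar Y^{1-\epsilon}\ge1$.

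Therefore, at the parameter $b+\epsilon$,
$$R(P)^n=(\bar E/\bar Y)^{n/\beta}\bar Z^{\gamma+\epsilon}\bar Y^{1-\gamma-\epsilon}\ge\sigma(b)^nV^\epsilon\bar Y^{1-\epsilon}\ge\sigma(b)^n .$$

### Preparation for Cases 2–4

Fix a point on the path, and let $P$ be the pressure of a minimizer for $\sigma$, scaled so that $\mathbb E_\pi P=b/\gamma$. We use this same $P$ as a competitor further along the path. Since $\sigma$ is continuous, it suffices to show that the upper right derivative of $\log R(P)$ along the path is nonpositive.

Identities (2.3) and (2.5) hold whenever $F$ and $PF'$ are bounded. For $p<1$, the pressure is bounded below. Taking $F=P^t/(1+\eta P^t)$ in (2.5) and letting $\eta\downarrow0$ shows that $\mathbb E_\nu P^t<\infty$ for $0<t<\kappa$. Also $\mathbb E_\nu|\nabla P|^{-\beta}\le Z/E$ in both regimes.

Along our paths $\beta$ does not increase. Thus $E$ is multiplied by $\mathbb E_\nu[P^t|\nabla P|^{-t'}]$, with $t'\ge0$, and with $t=0$ in Case 2. This is finite for small $t,t'$, so $P$ remains a competitor. Truncating $|\nabla P|$ from above in this factor shows that the upper derivative is at most the formal derivative, also when $D=\infty$.

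The formal derivative in $\beta$ is
$$\partial_\beta\log R=\beta^{-2}\Delta D. \tag{3.1}$$
For $p<1$ put
$$H_\pi=\mathbb E_\pi\log P,\quad H_\nu=\mathbb E_\nu\log P,\quad H_Y=\frac\gamma b\mathbb E_\pi[P\log P],\quad H=\frac{nH_\nu+mH_Y}{b+1}.$$
By truncation, (2.5) holds for $F=\log P$. It gives $\gamma\Delta H_\pi=b\Delta H-a\Delta H_\nu$. Hence (2.4) yields
$$\partial_b\log R=-\frac1\beta\Delta H_\nu-\frac mn\Delta H_Y+\frac\gamma n\Delta H_\pi=-\frac1n\Delta H. \tag{3.2}$$
On path 4 one has $db/d\beta=\alpha b/\beta^2$, and so
$$a\beta^2\frac{d}{d\beta}\log R=a\Delta D-b\Delta H=a\Delta(D-H_\nu)-\gamma\Delta H_\pi. \tag{3.3}$$

### Case 2: $p>1$ is fixed

By (3.1) we must prove $\Delta D\ge0$. For integers $k\ge1$, let $M_k$ and $V_k$ be $\mathbb E_\pi P^k$ and $\mathbb E_\nu P^k$ divided by their model values. Then $M_1=1$. Put $r_k=M_{k+1}/M_k$.

Taking $F=P^k$ in (2.3) gives
$$\frac{V_k}{M_k}=1+c_k(r_k-1),\qquad c_k=\frac{m\rho_k}{m\rho_k-b+1},\qquad\rho_k=\frac{b+k}{\gamma+k}.$$
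Since $\rho_k$ increases,
$$0<c_k\le c_0=\frac{mb}{n\kappa}<\frac{\beta m}n .$$

By Case 1, the value of $R(P)$ at $b+k$ is at least $\sigma(b)$, which is its value at $b$. By (2.2) this says
$$\frac{V_k}{M_k}\ge r_k^{\beta(m+k)/n}M_k^{-\beta/n}.$$
If $M_k\le1$ and $r_k>1$, the right side is at least $1+(\beta m/n)(r_k-1)$, a contradiction. By induction, $r_k\le1$ and $V_k\le M_k\le1$ for all $k\ge1$.

In particular $P\le1$. The quantity $\mathbb E_\nu\log(1-P)=-\sum_k\mathbb E_\nu P^k/k$ is therefore at least its model value, while $\mathbb E_\pi(1-P)$ equals its model value. Taking $\Phi=1-P$ in (2.1) gives $\Delta D\ge0$.

### Case 3: $p<1$ and $\alpha$ is fixed

By (3.2) we must prove $\Delta H\ge0$.

*Step 1: a differential inequality.* Let $x=1/P$ and $P_{\min}=\operatorname{ess\,inf}P$. For $c>-P_{\min}$ define
$$z=\mathbb E_\pi(1+cx)^{-b-1},\qquad y=\frac\gamma b\mathbb E_\pi[P(1+cx)^{-b}],\qquad\mathsf E=\mathbb E_\nu(1+cx)^{-b-1},$$
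$$g=\frac{n\mathsf E+my}{b+1},\qquad e=g-y .$$
The functions $z,y,\mathsf E,g$ are smooth, have negative derivatives, equal $1$ at $0$, and tend to $0$ at infinity. Also $y'=-\gamma z$. In the model, $y=\mathsf E=g=g_0:=(1+c)^{-\gamma}$ and $z=z_0:=(1+c)^{-\gamma-1}$.

Take $F=(1+cx)^{-b-1}$ in (2.5). This gives $n(\kappa\mathsf E+c\mathsf E')=\gamma(b+1+mc)z-mby$, that is,
$$cg'+\kappa g+\mu y=\gamma z. \tag{3.4}$$
It follows that
$$a\mathsf E=ag+\mu e=bg+cg'-\gamma z. \tag{3.5}$$

Since $P+c$ is a competitor, minimality and (2.4) give $z^\gamma\le\mathsf E^{n/\beta}y^m$. By the arithmetic–geometric mean inequality, this is at most $g^{\kappa+1}y^\mu$. A second application gives
$$\gamma z\le g^{1/\gamma}(\kappa g+\mu y). \tag{3.6}$$

Define a smooth positive function $u$ by
$$g=(1+c/u)^{-\gamma},\qquad u_0=u(0)=-\gamma/g'(0).$$
Equation (3.4) gives the identity below, and (3.6) then gives the sign:
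$$y'-ug'=\mu e-\gamma cg\frac{u'}u\quad\text{is }\ge0\text{ for }c>0,\text{ and }\le0\text{ for }c<0. \tag{3.7}$$

*Step 2: for $c\ge0$, the inequality $e(c)\le0$ implies $u(c)\ge1$.* By (3.7), $e'\le(1-u)g'<0$ wherever $u<1$, and $u'\le0$ wherever $e\le0$. So if $e\le0$ and $u<1$ held at one point, both would persist to the right, with $e$ strictly decreasing. This contradicts $e(\infty)=0$. In particular $u_0\ge1$.

*Step 3: conclusion.* Frullani's formula gives
$$\Delta H=\int_0^\infty(g-g_0)\frac{dc}c,\qquad\Delta H_\pi=\int_0^\infty(z-z_0)\frac{dc}c . \tag{3.8}$$
By Step 2, $g\ge g_0$ where $e\le0$. Let $(c_0,c_1)$ be a component of $\{c>0:e(c)>0\}$, and put $I(c)=\int_{c_0}^c(g-g_0)$. Equation (3.4) reads $(1+c)g'+\gamma g=e'+\mu e$. Integrating it gives
$$(1+c)I'+(\gamma-1)I=(1+c_0)(g-g_0)(c_0)+e(c)+\mu\int_{c_0}^ce\ \ge0 .$$
Hence $I\ge0$ on the component. Integration by parts gives $\int_{c_0}^{c_1}(g-g_0)\,dc/c\ge0$. Summing over components proves $\Delta H\ge0$.

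### Case 4: $p<1$ and $\alpha b$ is fixed

Keep the notation of Case 3. By (3.3) it suffices to prove
$$\Delta H_\pi\le\log u_0,\qquad a\Delta(D-H_\nu)\ge\gamma\log u_0 . \tag{3.9}$$

*Step 1: the first inequality.* For $c>0$, (3.7) gives $\gamma z/c\le-g'/(g^{-1/\gamma}-1)$, with equality in the model. Therefore
$$\int_\eta^\infty(z-z_0)\frac{dc}c\le\int_{\eta/u(\eta)}^\eta\frac{dt}{t(1+t)^{\gamma+1}} .$$
The right side tends to $\log u_0$ as $\eta\downarrow0$. Now use (3.8).

*Step 2: negative values of $c$.* From now on, regard all functions as functions of $s=-c\in[0,P_{\min})$. We claim that
$$u\ge1,\qquad e\le0. \tag{3.10}$$

Since $u(s)>s$, the first assertion only concerns $s<1$. Work on a compact subinterval of $[0,\min(1,P_{\min}))$ starting at $0$, and put $\zeta(s)=\max_{[0,s]}(1-u)_+$. Then $\zeta(0)=0$ and $(g-g_0)_+\le C\zeta$. By (3.6), which is an equality in the model,
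$$(y-g_0)_s\le C\zeta+C(y-g_0)_+ .$$
Hence $y-g_0\le Cs\zeta$. Where $u<1$ we have $g\ge g_0$, so $e\ge-Cs\zeta$, and (3.7) gives $u_s\ge-C\zeta$. Gronwall's lemma yields $\zeta=0$. Now (3.7) gives $e_s\le(1-u)g_s\le0$, which proves (3.10).

The quantity $\mathsf E(s)$ is a constant multiple of $\int\varphi|\nabla(P-s)^{-\kappa}|^\beta$. By (A.1) it dominates a constant multiple of $(P_{\min}-s)^{-\kappa\beta}$. Thus $g\to\infty$ and $u\to P_{\min}$ as $s\uparrow P_{\min}$. Extend $u$ continuously to this endpoint, and set
$$P_*=\min_{[0,P_{\min}]}u,\qquad U(s)=\min_{[0,s]}u .$$
Then $1\le P_*\le\min(u_0,P_{\min})$. The minimum is first attained at a point $s_1\le u(s_1)=P_*$.

For $0\le\tau\le1$ put $s=P_*\tau$ and
$$\ell=1-\tau,\qquad k(\tau)=\frac{P_*}{U(s)},\qquad L=1-k(\tau)\tau,\qquad w=1-\frac\ell L .$$
The function $k$ increases from $k_0=P_*/u_0$ to $1$, and $\ell\le L\le g^{-1/\gamma}$. We also write
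$$j=1-k_0,\qquad\delta=\log P_*,\qquad\psi(t)=t-1-\log t .$$

*Step 3: a bound for $w$.* Let $\Lambda=y^{-1/\gamma}$. By (3.6) and (3.10), $\Lambda\le g^{-1/\gamma}$ and $(\log\Lambda)_s\ge-g^{1/\gamma}$. Hence $\Lambda+s$ is nondecreasing. Since $\Lambda(s_1)\le1-s_1/P_*\le P_*-s_1$, we get $\Lambda\le P_*\ell$ for $s<s_1$.

On the other hand, $\log\Lambda\ge-P_*\int_0^\tau d\tau/L$. Combining the two bounds and using $1-1/P_*\le\delta$ gives
$$\int_0^\tau\frac w\ell\,d\tau=\int_0^\tau\Big(\frac1\ell-\frac1L\Big)d\tau\le\delta\Big(1+\log\frac1\ell\Big). \tag{3.11}$$
This persists for $s\ge s_1$, where $w=0$. We also have $w\le j\tau/\ell$.

Split $\ell^a$ into $\ell^a-\frac a{a+1}\ell^{a+1}$ and $\frac a{a+1}\ell^{a+1}$. The first part has $\tau$-derivative $-a\ell^{a-1}\tau$, so we integrate by parts and use (3.11). For the second part we use $w\le j\tau/\ell$. This gives
$$a\int_0^1\ell^{a-1}w\,d\tau\le\Big(1+\frac a{(a+1)^2}\Big)\delta+\frac a{(a+1)^2}\,j\le\frac{5\delta+j}4 . \tag{3.12}$$

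*Step 4: a logarithmic moment.* Expanding in powers of $t$ shows that
$$-\log(1-t)=\int_0^1\ell^b\big[(1-\tau t)^{-b-1}-1\big]\frac{d\tau}\tau,\qquad0\le t\le1 .$$
Let $\mathcal L$ be $\mathbb E_\nu\log(1-P_*x)$ minus the model value of $\mathbb E_\nu\log(1-x)$. Then
$$\mathcal L=\int_0^1\ell^b(\ell^{-\gamma}-\mathsf E)\,\frac{d\tau}\tau .$$

Almost everywhere, $\mu e\le\gamma L^{-\gamma}sU_s/U$. Where $U_s=0$ this follows from (3.10). Elsewhere $U=u$ and $U_s=u_s$, and it follows from (3.7). By (3.5),
$$a\mathcal L\ge a\int_0^1\ell^b(\ell^{-\gamma}-L^{-\gamma})\frac{d\tau}\tau+\gamma\int_0^1\ell^bL^{-\gamma}\frac{dk(\tau)}{k(\tau)}=\gamma\log\frac1{k_0}-\mathcal E, \tag{3.13}$$
where
$$\mathcal E=\gamma b\int_0^1\ell^{b-1}\int_{k(\tau)}^1\frac{1-t}{t(1-t\tau)^{\gamma+1}}\,dt\,d\tau .$$
The equality in (3.13) follows from Fubini's theorem and the two identities
$$\ell^{-\gamma}-L^{-\gamma}=\gamma\tau\int_{k(\tau)}^1\frac{dt}{(1-t\tau)^{\gamma+1}},\qquad\partial_\tau\frac{\ell^b}{(1-t\tau)^\gamma}=-\frac{at\ell^b+b(1-t)\ell^{b-1}}{(1-t\tau)^{\gamma+1}} .$$

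For $k(\tau)\le t\le1$ we have $1-t\tau\ge\ell$ and
$$\frac{1-t}{t(1-t\tau)}=\frac{1-t}t+1-\frac\ell{1-t\tau}\le\frac{1-t}t+w .$$
Therefore (3.12) gives
$$\mathcal E\le\frac{\gamma b}a\Big[\psi(k_0)+\frac{j(5\delta+j)}4\Big]\le\frac{\gamma b}a\big[\psi(k_0)+\psi(u_0)\big]. \tag{3.14}$$
For the last step, note that $j+\delta\le\log u_0$, so that $\frac14j(5\delta+j)\le\frac12(j+\delta)^2\le\frac12\log^2u_0\le\psi(u_0)$.

*Step 5: recovering the loss $\mathcal E$.* Apply (2.1) with $\Phi=(P-P_*)\exp(-tx)$, where $t\ge0$. By (3.13),
$$a\Delta(D-H_\nu)\ge\gamma\log u_0-\mathcal E+\mathcal G,\qquad\mathcal G=-\gamma\log P_*-ta\,\mathbb E_\nu x-a\log\frac{\gamma\,\mathbb E_\pi\Phi}a . \tag{3.15}$$

Let $X=\mathbb E_\pi x$. Since $P$ is not constant, $X>\gamma/b$. Differentiating (3.5) at $c=0$ gives $a\mathbb E_\nu x+\gamma X=\gamma/u_0$. Put
$$A=\frac\gamma{u_0X},\quad A_1=A-\gamma,\quad A_2=b-A,\quad B_1=Au_0-\gamma P_*,\quad B_2=b-Au_0 .$$
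Then $A_1+A_2=a$ and $a\mathbb E_\nu x=A_1X$. Moreover $0<A_1\le B_1$ and $0<B_2\le A_2$.

The difference $P-\Phi=(1-\exp(-tx))/x+P_*\exp(-tx)$ is a convex function of $x$. Jensen's inequality therefore gives
$$\gamma\,\mathbb E_\pi\Phi\le B_2+B_1\exp(-tX).$$
Choose $t\ge0$ with $\exp(-tX)=A_1B_2/(A_2B_1)$, and write $\eta=u_0-1$. Then
$$\begin{aligned}\mathcal G&\ge-\gamma\log P_*+A_1\log\frac{A_1}{B_1}+A_2\log\frac{A_2}{B_2}\\&=A\psi(u_0)+\gamma\psi(k_0)+A_1\psi\Big(1+\frac{\gamma j}{A_1}\Big)+A_2\psi\Big(1-\frac{A\eta}{A_2}\Big)\\&\ge\gamma\big[\psi(u_0)+\psi(k_0)\big]+a\psi\Big(1+\frac{\gamma j}a\Big)+a\psi\Big(1-\frac{\gamma\eta}a\Big).\end{aligned}$$
The last line uses $A\ge\gamma$, $A_i\le a$, and the fact that $r\psi(1+h/r)$ decreases in $r$.

Since $j\le\eta/(1+\eta)\le\eta$, the bound $\psi(1+h)\ge h^2/2-h^3/3$ shows that the last two terms total at least $\gamma^2(j^2+\eta^2)/(2a)$. Furthermore,
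$$\psi(1-j)-\frac{j^2}2=\int_0^j\frac{t^2\,dt}{1-t}\le\int_0^\eta\frac{t^2\,dt}{(1+t)^3}\le\int_0^\eta\frac{t^2\,dt}{1+t}=\frac{\eta^2}2-\psi(1+\eta).$$
Consequently
$$\mathcal G\ge\Big(\gamma+\frac{\gamma^2}a\Big)\big[\psi(u_0)+\psi(k_0)\big]=\frac{\gamma b}a\big[\psi(u_0)+\psi(k_0)\big]\ge\mathcal E$$
by (3.14). Inequality (3.15) now proves (3.9).

### The value $n=1$

The construction of $\theta$ in the Appendix also works for $n=1$. Keep this $\theta$ and let $n$ vary; both pairs remain admissible for $n$ close to $1$. All competitors satisfy $N_p\le V:=\int_{\{\theta>0\}}\varphi$. Hence their values of $Q$ in dimension $n$ are at least $V^{1/n-1}$ times their values in dimension $1$. Apply the monotonicity of $\sigma$ in dimension $n$, bound $\sigma(\tilde\alpha,\tilde p)$ from above using the density proportional to $\theta^{\tilde q}$, and let $n\downarrow1$. ∎

## Appendix

**Proof of Lemma 3.1.** Choose a test density $v_0^{\tilde q}$ with $R_{\tilde\alpha,\tilde p}<S_\varphi(\tilde\alpha,\tilde p)+\varepsilon$. Let $t_0$ be the essential supremum of $v_0$ for the measure $\varphi\,dx$. By the coarea formula, for $r\ge1$ the image of $|\nabla v_0|^r\varphi\,dx$ under $v_0$ has a density $K_r$.

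We have $K_{\tilde\beta}>0$ almost everywhere on $(0,t_0)$. Otherwise $\int_0^{v_0}\mathbf 1_{\{K_{\tilde\beta}=0\}}$ would give a test density with zero Fisher information, contrary to $S_\varphi(\alpha,p)>0$. Put
$$I_N=\{t\in(0,t_0):K_1(t)\le N,\ K_{\tilde\beta}(t)\ge1/N\},\qquad\theta_N=\int_0^{v_0}\mathbf 1_{I_N}(t)\,dt .$$
Then $\theta_N\to\min(v_0,t_0)$ uniformly and $|\nabla\theta_N|\le|\nabla v_0|$. So $\theta=\theta_N$ gives the required upper bound on $\sigma(\tilde\alpha,\tilde p)$ when $N$ is large.

Since $\nabla v_0$ is bounded, there are constants $c,C>0$ such that, on the interval $[0,|I_N|]$,
$$c\,dt\le\theta_\#\big(|\nabla\theta|^r\varphi\,dx\big)\le C\,dt\quad(1\le r\le\tilde\beta),\qquad\theta_\#\big(\mathbf 1_{\{\theta>0\}}\varphi\,dx\big)\ge c\,dt . \tag{A.1}$$
The last measure is finite. By density, the infimum $\sigma$ may be taken over Lipschitz $\Psi$. Hence $\sigma\ge S_\varphi$, and $\sigma$ is upper semicontinuous.

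For $f=\Psi(\theta)^q$, integrating $(\Psi^{qp})'$ and using Hölder's inequality and (A.1) gives $\sup f^p\le CJ_{\alpha,p}(f)^{1/\beta}$. Since $N_p(f)\ge1/\sup f$, we obtain
$$Q\ge c\,J_{\alpha,p}(f)^{(1-1/n)/(p\beta)},$$
locally uniformly in the parameters. Also $\sup f$ is bounded below by the normalization, so $\sigma>0$.

Now let the parameters converge and let $Q(\Psi_i(\theta)^{q_i})$ be bounded. Then $\Psi_i$ is bounded in $W^{1,\beta_i}$. A subsequence converges uniformly, and weakly in $W^{1,r}$ for every $1<r<\beta$. The normalization and $N_p$ pass to the limit, also at $p=1$. The Fisher information is lower semicontinuous, as one sees by applying Hölder's inequality and letting $r\uparrow\beta$. This proves attainment and lower semicontinuity. ∎

For the converse, let $\nu_{\alpha,p}$ be the probability measure on $(0,\infty)$ proportional to $r^{\alpha+n-1}G_{\alpha,p}(r)\,dr$. Given $\chi\in C_0(0,\infty)$, put $k_\varepsilon=1+\varepsilon\chi$. Keep the model measure, but replace $|f'|$ by $k_\varepsilon|f'|$. In the coordinate $\int_0^rdr/k_\varepsilon$, this is the ordinary half-line with the continuous WF $k_\varepsilon\varphi_0$. Denote its constants by $S_\varepsilon$.

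**Lemma A.1.** *For an admissible pair, as $\varepsilon\downarrow0$,*
$$S_\varepsilon(\alpha,p)\le1+\varepsilon\int\chi\,d\nu_{\alpha,p}+o(\varepsilon).$$
*If moreover $p>1-1/n$, then*
$$S_\varepsilon(\alpha,p)\ge1+\varepsilon\inf_{\lambda>0}\int\chi(\lambda r)\,d\nu_{\alpha,p}(r)+o(\varepsilon).$$

**Proof.** For the upper bound, test with truncations of $G=G_{\alpha,p}$. For the lower bound we use the transport argument of [8, 14]. Integrals without a displayed measure are taken against $\varphi_0\,dr$.

Let $f$ attain $S_\varepsilon$ up to $\varepsilon^2$. Dilate it so that $N_p(f)=N_p(G)$. This replaces $k_\varepsilon(r)$ by $k(r)=k_\varepsilon(\lambda r)$ for some $\lambda>0$. Let $T$ be the monotone map carrying $f\varphi_0\,dr$ to $G\varphi_0\,dr$. Put
$$\rho=\frac f{G(T)}=T'\Big(\frac Tr\Big)^{n-1},\qquad\operatorname{div}T=T'+(n-1)\frac Tr .$$
Then
$$n\int G^p\le n\int f^p\rho^{1/n}\le\int f^p\operatorname{div}T\le p\Big(\int f\,|kf^{p-2}f'|^\beta\Big)^{1/\beta}\Big(\int fT^\alpha k^{-\alpha}\Big)^{1/\alpha}. \tag{A.2}$$
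The first inequality compares the power means of $\rho$ of orders $p-1$ and $p-1+1/n>0$, taken for the measure $G^p\varphi_0$ in the variable $T$. The mean of order $p-1$ equals $1$. The second is the arithmetic–geometric mean inequality. The third follows from integration by parts, after truncating $T$, and Hölder's inequality.

All three are equalities for $f=G$ and $k=1$. Viewing $r$ as a function of $T$, we conclude that
$$S_\varepsilon+\varepsilon^2\ge\Big(\int k(r)^{-\alpha}d\nu_{\alpha,p}(T)\Big)^{-1/\alpha}=1+\varepsilon\int\chi(\lambda r)\,d\nu_{\alpha,p}(T)+O(\varepsilon^2).$$
Since $\chi$ is uniformly continuous in $\log r$, it remains to show that $r/T\to1$ in probability.

As $S_\varepsilon\le1+O(\varepsilon)$, every step of (A.2), written with $k=1$, is asymptotically an equality. The first step forces $\rho\to1$ in probability. For $n>1$, the second then forces $T/r\to1$ in probability.

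For $n=1$, write $-G^{p-2}G'=Cr^{\alpha-1}$. Near equality in Hölder's inequality gives $f^{p-2}f'+CT^{\alpha-1}\to0$ in $L^\beta(f)$. Since $(G(T)^p)'=-pCT^{\alpha-1}f$, integration from infinity shows that $f^p-G(T)^p\to0$ uniformly. Hence $T'\to1$ uniformly as long as $T$ stays in a compact subset of $\{G>0\}$. Together with $T(0)=0$, this proves the claim. ∎

**Proof of (i) ⇒ (iii) ⇒ (ii) in Theorem 3.1.** Write $\nu=\nu_{\alpha,p}$ and $\tilde\nu=\nu_{\tilde\alpha,\tilde p}$. Since $r^\alpha G\propto-r(G^p)'$, condition (iii) says that $\tilde\nu$ is a mixture of dilates of $\nu$.

*(i) ⇒ (iii).* First let $p>1-1/n$. The sub-probability mixtures of dilates of $\nu$ form a weak-$*$ compact convex subset of $C_0(0,\infty)^*$. If $\tilde\nu$ is not in this set, the Hahn–Banach theorem gives $\chi\in C_0(0,\infty)$ with
$$\int\chi\,d\tilde\nu<\inf_{\lambda>0}\int\chi(\lambda r)\,d\nu(r) .$$
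By Lemma A.1, $S_\varepsilon(\tilde\alpha,\tilde p)<S_\varepsilon(\alpha,p)$ for small $\varepsilon$. This contradicts (i), and the WF involved is a continuous one on the half-line.

Now let $p=1-1/n$. By Section 3, $S_\varphi(\alpha,p_1)\le S_\varphi(\alpha,p)$ for $p<p_1<1$. The case just treated therefore shows that $\tilde\nu$ is a mixture of dilates of $\nu_{\alpha,p_1}$. As $p_1\downarrow p$, these measures converge to $\nu$ in total variation. Hence $\tilde\nu$ lies in the closed set above.

*(iii) ⇒ (ii).* The density of every dilate of $\nu$ is $r^{\alpha+n-1}$ times a nonincreasing function. So $r^{\tilde\alpha-\alpha}G_{\tilde\alpha,\tilde p}(r)$ is nonincreasing, which forces $\tilde\alpha\le\alpha$.

If $p<1$, then (iii) gives $G_{\tilde\alpha,\tilde p}(r)^{\tilde p}\ge cr^{-\alpha b}$ for large $r$. Therefore $\tilde p<1$ and $\tilde\alpha\tilde b\le\alpha b$.

If $p\ge1$, use the inequality $|\int r^{i\omega}d\tilde\nu|\le|\int r^{i\omega}d\nu|$ for real $\omega$. Under $\nu$, the variable $r^\alpha$ is a multiple of a Beta$(a+1,b)$ variable if $p>1$, and is a Gamma$(a+1)$ variable if $p=1$. By Stirling's formula, $|\int r^{i\omega}d\nu|$ has exact order $|\omega|^{-b}$ at infinity in the first case, and decays exponentially in the second. If $\tilde p>p$, the corresponding transform of $\tilde\nu$ would decay more slowly, which is impossible. Hence $\tilde p\le p$. ∎
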